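\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{a4}
\usepackage{hyperref}

\newtheorem{defi}{Definition}[section]
\newtheorem{lem}[defi]{Lemma}
\newtheorem{thm}[defi]{Theorem}
\newtheorem{corol}[defi]{Corollary}
\newtheorem{conj}[defi]{Conjecture}
\newtheorem{examp}[defi]{Example}
\newenvironment{prf}{\noindent\textbf{Proof:}\;}{\hfill$\square$\par\medskip}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\sse}{\subseteq}
\newcommand{\vp}{\varphi}
\newcommand{\ve}{\varepsilon}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\spa}[1]{\langle #1\rangle}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\wid}{wid}
\DeclareMathOperator{\gw}{gw}
\DeclareMathOperator{\st}{st}

\begin{document}

\title{On the resolution complexity of XOR constraints\\ and of their affine SAT representations}
\author{Claude}
\date{Autonomous unpublished manuscript}
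\maketitle

\begin{abstract}
  We study how hard systems of XOR-constraints are for general (dag-like) resolution, and how much the choice of a CNF-representation can help. Gwynne and Kullmann \cite{GK13} showed that some systems have no polysize representation on which unit-clause propagation, or resolution of constant width, detects every inconsistent partial assignment. Clause-learning solvers are not limited to constant width, and the size-width relation of \cite{BSW01} loses its force when a representation has many auxiliary variables.

  Our main result is a size-width relation for XOR-constraints in which the number of variables does not occur. If the direct CNF-translation of an unsatisfiable system of XOR-constraints, each of length at most $p$, has a resolution refutation with $S$ clauses, then it has one of width $O(p+\log^{11}S)$. Nothing is assumed about the structure of the system, or about the regularity or depth of the refutation.

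  We apply this to \emph{affine} representations, where the auxiliary variables can be given values which are XORs of original variables and constants, while the clauses are arbitrary. If such a representation has size $\ell$, and all its inconsistent instantiations of original variables have refutations with at most $S$ clauses, then there is an arc-consistent representation of size $2^{O(\log^{12}(\ell+S))}$. For almost all homogeneous systems of $\lfloor n/2\rfloor$ equations in $n$ variables, every affine representation has $\ell+S\ge 2^{\Omega(n^{1/12})}$, and for explicit systems we obtain $2^{\Omega(n^{1/24})}$. Representations which are not affine are not covered.
\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

Let $G$ be a system of linear equations over the two-element field $\ZZ_2$, with addition written $\oplus$. To use $G$ inside a SAT problem, one replaces it by a CNF-representation $F$, usually with auxiliary variables. The rest of the problem then produces partial assignments $\vp$ to the variables of $G$. Whenever $\vp$ contradicts $G$, the solver has to refute the instantiation $\vp*F$. The representation is fixed first, and it should work for every $\vp$.

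Gwynne and Kullmann \cite{GK13} studied which representations are good in this sense. They proved that in general there is no polysize representation for which unit-clause propagation suffices, and thus no polysize ``arc-consistent'' (AC) representation. The same holds for resolution of any fixed width (Theorem 6.5 and Corollary 6.6 there). But a clause-learning solver can produce long clauses, and the proof system which bounds its power is general resolution \cite{BKS04}. So the question remains whether a well-chosen representation makes all instantiations easy for resolution. We answer it negatively for the class of affine representations, which contains all translations of XOR-constraints considered in \cite{GK13}. The answer comes from a general theorem on resolution refutations of XOR-constraints.

\subsection{Size versus width}
\label{sec:introsw}

By Ben-Sasson and Wigderson \cite{BSW01}, a clause-set with $N$ variables and clause-length at most $p$, which has a refutation with $S$ clauses, has one of width $p+O(\sqrt{N\log S})$. For general clause-sets the dependence on $N$ is necessary, since polysize refutations can coexist with width $\Omega(\sqrt N)$ \cite{BG01}. For representations this dependence is a serious obstacle. A width bound of order $n$, for a system with $n$ variables, says nothing about size once the representation has $n^2$ variables, and the standard translation of a dense system already has about that many.

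We show that for XOR-constraints the dependence on $N$ can be removed. Let $X_0(G)$ be the direct translation of $G$, which replaces every equation by its prime implicates. If all equations have length at most $p$, and $X_0(G)$ has a refutation with $S$ clauses, then
\begin{displaymath}
  \wid(X_0(G)) = O(p+\log^{11}S)
\end{displaymath}
(Theorem \ref{thm:main}). So for constant $p$, width and the logarithm of size are polynomially related, up to a factor $\log N$, and a refutation can be found in time quasi-polynomial in $N$ and the size of a shortest one (Corollary \ref{cor:auto}).

\subsection{The lower bound for representations}
\label{sec:introlb}

We call a representation $F$ of $G$ \emph{affine} if every solution of $G$ can be extended to a satisfying assignment of $F$ by setting each auxiliary variable to a fixed XOR of original variables and constants. The designer of $F$ may introduce any such XORs, and add any clauses which are valid for them.

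For affine representations, general resolution is only quasi-polynomially stronger than unit-clause propagation. If $F$ has size $\ell$, and all inconsistent instantiations of the variables of $G$ have refutations with at most $S$ clauses, then $G$ has an affine AC-representation of size $2^{O(\log^{12}(\ell+S))}$ (Theorem \ref{thm:sim}). Hence exponential lower bounds for AC-representations become exponential lower bounds for resolution on all affine representations.

We also give a direct lower bound. Let $G$ be homogeneous and non-trivial, and assume that all non-zero sums of its equations, and all its non-zero solutions, have weight at least $d$. Then every affine representation has
\begin{displaymath}
  \ell+S\ge 2^{\Omega(d^{1/12})}
\end{displaymath}
(Theorem \ref{thm:lower}). Random systems have $d=\Omega(n)$, and Reed--Muller codes give explicit systems with $d=\sqrt{2n}$.

It is essential that the auxiliary variables are chosen before $\vp$. If they may be chosen afterwards, then they can follow a run of Gaussian elimination, and short refutations exist (compare \cite{PR16}).

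\subsection{The idea of the proof}
\label{sec:introidea}

Assume that no contradiction can be derived from $G$ by adding up short equations. We walk through a given refutation, from the empty clause towards the axioms, and keep the current clause falsified by values which respect all derivable short equations. Such a walk never reaches an axiom. It can be continued as long as the current clause has small \emph{rank}, that is, few variables which are independent modulo the short equations. So it suffices to keep the walk away from all clauses of large rank.

A single such clause is easy to avoid: we fix in advance a value which satisfies it. We can not do this for all clauses at once, since only few values may be fixed at any time. And when we release values, the refutation may ask for them again, until it gets the answers it needs.

We therefore keep a stack of $O(\log S)$ \emph{checkpoints}, organised by the binary expansion of the time. The clauses carry weights, and each checkpoint fixes the variables through which the walk could approach a large share of the total weight. The values are chosen so that later clauses can use only little of what was fixed. Consequently, whatever the walk gains during a block of time brings it closer only to a small share of the weight. We double the weight of that share, as long as the gain is retained. The total weight stays at most $2S$, while a clause of large rank could only be reached after more than $\log_2(2S)$ doublings of its own weight.

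\subsection{Literature review}
\label{sec:lit}

\subsubsection{Representations of XOR-constraints}

The framework is from \cite{GK13,GK14}. It builds on the connection between unit-clause propagation and monotone circuits in \cite{BKNW09}. Exponential lower bounds on monotone circuits for linear systems are now known \cite{GGKS20,GKRS19,CGRSS25}, and they yield exponential lower bounds for AC-representations. By themselves they do not bound the size of resolution refutations. Translations which add XOR-defined variables, in order to strengthen propagation, are developed in \cite{LJN13}. In \cite{CCSS24} it is shown that the standard translations of two randomly ordered parity constraints are hard for resolution. That result concerns one fixed kind of translation.

\subsubsection{Hard examples via XORs}

Exponential resolution lower bounds for XOR-constraints on expanders go back to \cite{Urq87}. For Tseitin formulas, where every variable occurs in two equations, a lower bound exponential in a power of the treewidth holds on every graph \cite{GIRS23}. The proof uses the polynomial grid-minor theorem. For regular resolution and bounded degree, the exponent is linear in the treewidth \cite{dCM21}. So for Tseitin formulas a relation like ours was known. We know of no earlier one for arbitrary systems. Arbitrary systems are needed here, since we have no control over the equations between auxiliary variables.

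Recently Braun \cite{Bra26} proved an exponential lower bound for dag-like resolution over parities, and Pang \cite{Pang26} gave a degree-size relation for resolution over polynomials. For parity reasoning these results rest on degree lower bounds for polynomial calculus over $\ZZ_2$. Linear systems over $\ZZ_2$ have no such degree lower bounds, and our method is different.

\subsubsection{Origins of the tools}

Gaussian width is due to \cite{BI10}. Walking through a refutation with locally consistent values is the game view of \cite{Pud00,AD08}. Walks controlled by the rank of clauses are used in \cite{EGI24,AI25}, for regular and for bounded-depth resolution over parities. We choose values by a potential in the manner of \cite{ES73}, and the doubling of weights is the multiplicative-weights idea \cite{LW94}. Logarithmic stacks of checkpoints are familiar from \cite{Ben89}.

\subsection{Overview on results}

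Section \ref{sec:prelim} fixes the notation. Section \ref{sec:xor} introduces Gaussian width, and the linear algebra which remains available when only short equations can be derived. In Section \ref{sec:main} we prove the size-width relation (Theorem \ref{thm:main}). Section \ref{sec:affine} treats affine representations and their conversion into AC-representations (Theorem \ref{thm:sim}). Section \ref{sec:lower} contains the lower bound (Theorem \ref{thm:lower}), and Section \ref{sec:open} the open problems.

\section{Preliminaries}
\label{sec:prelim}

We mostly use the notation of \cite{GK13}. A clause is a finite set of literals without a complementary pair, $\bot$ is the empty clause, and a clause-set is a finite set of clauses. The set of variables of $F$ is $\var(F)$, and the size $\ell(F)$ is the number of literal occurrences. For a partial assignment $\vp$, the clause-set $\vp*F$ is obtained by removing the satisfied clauses and the falsified literals. Inside $O(\cdot)$ we read $\log x$ as $\max(1,\log_2x)$. All hidden constants are absolute.

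A \textbf{refutation} of $F$ is a sequence of clauses ending with $\bot$, in which every clause $C$ fulfils one of the following conditions:
\begin{itemize}
\item $C$ contains a clause of $F$.
\item There are a variable $y$, the \emph{pivot}, and two earlier clauses, the \emph{parents}, which are contained in $C\cup\set{y}$ and in $C\cup\set{\overline y}$ respectively.
\end{itemize}
This is dag-like resolution with weakening. For unsatisfiable $F$, let $\res(F)$ be the least number of clauses in a refutation. Let $\wid(F)$ be the least $k$ such that some refutation has only clauses of length at most $k$.

\section{Systems of XOR-constraints}
\label{sec:xor}

\subsection{XOR-systems and Gaussian width}

An \textbf{affine form} is an expression $f=v_1\oplus\dots\oplus v_r\oplus\ve$, with distinct variables $v_i$ and $\ve\in\set{0,1}$. Its length is $r$. An \textbf{XOR-system} $G$ is a finite set of affine forms, read as the equations $f=0$. We identify a partial assignment $\vp$ with the XOR-system $\set{v\oplus\vp(v):v\in\var(\vp)}$.

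Let $X_0(f)$ consist of the clauses $C$ with $\var(C)=\var(f)$ whose falsifying assignment gives $f$ the value $1$, and let $X_0(G):=\bigcup_{f\in G}X_0(f)$. The \textbf{splitting} of $G$ replaces every form of length $r\ge3$ by
\begin{displaymath}
  v_1\oplus v_2\oplus y_2,\quad y_2\oplus v_3\oplus y_3,\quad\dots,\quad y_{r-1}\oplus v_r\oplus\ve,
\end{displaymath}
with new variables $y_i$ for each form. Applying $X_0$ to the splitting gives the standard translation $X_1(G)$.

\begin{defi}\label{def:gw}
  Let all forms of $G$ have length at most $k$. Then $L_k(G)$ is the smallest set of affine forms which contains $G$ and $0$, and which contains the sum of any two of its elements whenever that sum has length at most $k$. For unsatisfiable $G$, the \textbf{Gaussian width} $\gw(G)$ is the least such $k$ with $1\in L_k(G)$.
\end{defi}

\begin{lem}\label{lem:gwwid}
  For unsatisfiable $G$ we have $\wid(X_0(G))\le2\gw(G)$.
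\end{lem}
\begin{prf}
If $f,g$ have length at most $k$, then every clause of $X_0(f\oplus g)$ is implied by $X_0(f)\cup X_0(g)$. So it can be derived from these clauses using only their at most $2k$ variables. By induction, all clauses of $X_0(f)$ for $f\in L_k(G)$ are derivable in width $2k$. Finally $X_0(1)=\set{\bot}$.
\end{prf}

\subsection{Local linear algebra}
\label{sec:local}

In this subsection let $L:=L_k(G)$, and assume $1\notin L$. The linear span of $L$ may well contain $1$, so we can not factor it out globally. But we can do so on small sets of variables.

Call a set of variables \textbf{small} if it has at most $k/2$ elements, and call a form small if its set of variables is small. For small forms let $f\sim g$ mean $f\oplus g\in L$. For a small set $U$ let $\spa U$ be the set of $\sim$-classes of the affine forms over $U$. We write a form also for its class.

\begin{lem}\label{lem:local}
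  The relation $\sim$ is an equivalence relation on small forms, with $0\not\sim1$. For small $U$, addition of forms makes $\spa U$ a vector space over $\ZZ_2$. If two classes lie in both $\spa U$ and $\spa{U'}$, then they have the same sum in both spaces.
\end{lem}
\begin{prf}
Reflexivity and symmetry are clear. If $f\sim g\sim g'$, then $f\oplus g'$ is a sum of two elements of $L$ and has length at most $k$, whence $f\sim g'$. We have $0\not\sim1$ because $1\notin L$.

Now let $f,g$ be forms over $U$ and $f',g'$ forms over $U'$, with $f\sim f'$ and $g\sim g'$. Then $f\oplus f'\oplus g\oplus g'$ is a sum of two elements of $L$, and its length is at most $\abs U+\abs{U'}\le k$. Thus $f\oplus g\sim f'\oplus g'$. This proves the last assertion, and for $U=U'$ it shows that addition is well defined.
\end{prf}

By a \textbf{space} we mean a subspace of some $\spa U$, for small $U$, which contains $1$. Lemma \ref{lem:local} has the following consequences.
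\begin{enumerate}
\item The intersection of any non-empty family of spaces is a space.
\item If $U\cup U'$ is small, then $\spa U$ and $\spa{U'}$ are subspaces of $\spa{U\cup U'}$, and their sum is $\spa{U\cup U'}$. We form sums of spaces only inside such a common $\spa{U\cup U'}$, where the usual rules of linear algebra apply.
\item We have $\spa\emptyset=\set{0,1}$ and $\dim\spa U\le\abs U+1$. We write $\spa v$ for $\spa{\set v}$.
\end{enumerate}

A \textbf{valuation} of a space $K$ is a linear map $\kappa:K\to\ZZ_2$ with $\kappa(1)=1$. It gives a truth value to every variable whose class lies in $K$. Two valuations \textbf{agree} if they coincide on the intersection of their domains. If $v\notin K$, then a valuation of $K$ has exactly two extensions to $K+\spa v$, and they differ on every element outside of $K$.

\begin{examp}\label{exp:local}
  Let $G=\set{a\oplus b\oplus c,\ c\oplus d\oplus1}$ and $k=8$. Then $\spa{\set{a,b}}$ has dimension $3$ and contains $c$ and $d$. The spaces $\spa{\set{a,b}}$ and $\spa d$ are generated by disjoint sets of variables, but their intersection is $\spa d$. So values can pass from one set of variables to another, and for this reason we shall argue with spaces.
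\end{examp}

\section{Short refutations of XOR-constraints are narrow}
\label{sec:main}

\begin{thm}\label{thm:main}
  Let $G$ be an unsatisfiable XOR-system whose forms have length at most $p$, and let $S:=\res(X_0(G))$. Then
  \begin{displaymath}
    \gw(G)=O(p+\log^{11}S)\qquad\text{and}\qquad\wid(X_0(G))=O(p+\log^{11}S).
  \end{displaymath}
\end{thm}

The proof occupies Subsections \ref{sec:adm} to \ref{sec:end}. By Lemma \ref{lem:gwwid} it suffices to bound $\gw(G)$. Fix a refutation with $S$ clauses. They are distinct, as $S$ is minimal. For each clause which does not contain a clause of $X_0(G)$, fix a pivot and parents. Let $h:=\max(1,\lceil\log_2S\rceil)$, and let
\begin{gather*}
  s:=h(h+1),\qquad w:=2sh(2h+3),\qquad u:=w+1+2w^3/s,\\
  k:=2\max\big(p,\ (h+1)(u+w)\big).
\end{gather*}
Thus $w=O(h^4)$, $u=O(h^{10})$ and $k=O(p+h^{11})$. We assume $1\notin L_k(G)$ and derive a contradiction.

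We use the spaces of Subsection \ref{sec:local} for this $k$. Every sum of spaces formed below lies in a space generated by at most $(h+1)u$ variables together with at most $h+1$ sets of $w$ variables. So all these sums are defined.

\subsection{Admissible clauses}
\label{sec:adm}

\begin{defi}\label{def:adm}
  A clause $C$ of the refutation is \textbf{admissible} if there is $B\sse\var(C)$ with $\abs B\le w$, such that all variables of $C$ lie in $\spa B$, and some valuation of $\spa B$ falsifies all literals of $C$. We write $\spa C$ for this space and $\nu_C$ for this valuation. The \textbf{rank} of $C$ is $\dim\spa C-1$.
\end{defi}

Both $\spa C$ and $\nu_C$ depend only on $C$, since $\spa C$ is spanned by $1$ and the variables of $C$. An admissible clause may be very long, but its rank is at most $w$. The empty clause is admissible, with rank $0$.

\begin{lem}\label{lem:step}
  Let $C$ be admissible.
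  \begin{enumerate}
  \item $C$ contains no clause of $X_0(G)$, and thus it has a pivot $y$.
  \item Assume that $C$ has rank less than $w$, and let $\kappa$ be a valuation of $\spa C+\spa y$ which extends $\nu_C$. Then $C$ has an admissible parent $C'$ such that $\spa{C'}\sse\spa C+\spa y$ and $\kappa$ extends $\nu_{C'}$.
  \end{enumerate}
\end{lem}
\begin{prf}
Assume that $C$ contains a clause of $X_0(f)$ with $f\in G$. Since $\nu_C$ falsifies that clause, we get $\nu_C(f)=1$. But $f$ is small and $f\sim0$, whence $\nu_C(f)=0$. This proves Part 1.

For Part 2, note that $\kappa$ falsifies $C$ and one of $y,\overline y$. So it falsifies one of the parents, $C'$. The variables of $C'$ lie in $\spa C+\spa y$, which has dimension at most $w+1$. Hence at most $w$ of them, together with $1$, span all of them.
\end{prf}

We shall construct a path $C_0=\bot,C_1,C_2,\dots$ of admissible clauses, each a parent of the previous one, and continue it as long as the rank is less than $w$. The path has at most $S$ clauses, so all times $t$ on it satisfy $t<2^h$. It must end with a clause of rank $w$, and we shall show that it can not.

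\subsection{Checkpoints and tests}
\label{sec:check}

For $0<t<2^h$ let $t^-$ be obtained from $t$ by turning the lowest binary digit $1$ into $0$. The \textbf{stack} at time $t$ is defined by $\st(0):=\set0$ and $\st(t):=\st(t^-)\cup\set t$. It has at most $h+1$ elements. A \textbf{block} is an interval of integers $[a,b)$ with $0\le a<b<2^h$, whose length $b-a$ is a power of $2$ dividing $a$. There are $h$ possible lengths, and any two blocks are nested or disjoint.

\begin{examp}
  We have $\st(12)=\set{0,8,12}$, $\st(15)=\set{0,8,12,14,15}$ and $\st(16)=\set{0,16}$. The checkpoint $12$ stays on the stack throughout the block $[12,16)$, and it is removed at time $16$.
\end{examp}

\begin{lem}\label{lem:block}
  For a block $[a,b)$ we have $a\in\st(t)$ for all $t\in[a,b)$, and $b^-\in\st(a)$. In particular $t^-\in\st(t-1)$ for all $t>0$.
\end{lem}
\begin{prf}
Let $b-a=2^j$. For $t\in[a,b)$ we obtain $a$ by clearing the $j$ lowest binary digits of $t$. Next write $b$ in binary as $z\,1\,0^m$, where $m\ge j$. Then $a$ is $z\,0\,1^{m-j}\,0^j$ and $b^-$ is $z\,0\,0^m$, so $b^-\in\st(a)$. The last assertion is the case of the block $[t-1,t)$.
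\end{prf}

The values at the checkpoints will be chosen by means of a potential. A \textbf{test} is a pair $(Y,\rho)$ such that $Y=\spa{D_1}+\dots+\spa{D_{h+1}}$ for admissible clauses $D_i$, not necessarily distinct, and $\rho$ is a valuation of $Y$ extending all $\nu_{D_i}$. The clauses determine the test, so there are at most $S^{h+1}\le2^s$ tests. For a space $K$ with valuation $\kappa$, and a space $R\sse K$, let
\begin{displaymath}
  \Phi(K,\kappa,R):=\sum_{(Y,\rho)}2^{\dim(Y\cap K)-\dim R},
\end{displaymath}
where the sum runs over the tests such that $R\sse Y$ and $\rho$ agrees with $\kappa$.

\begin{lem}\label{lem:pot}
  Let $K,\kappa,R$ be as above.
  \begin{enumerate}
  \item For an admissible clause $C$ and every extension $\kappa'$ of $\kappa$ to $K+\spa C$, we have $\Phi(K+\spa C,\kappa',R+\spa C)\le\Phi(K,\kappa,R)$.
  \item For a variable $v$ there is an extension $\kappa'$ of $\kappa$ to $K+\spa v$ such that $\Phi(K+\spa v,\kappa',R)\le\Phi(K,\kappa,R)$.
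  \end{enumerate}
\end{lem}
\begin{prf}
For Part 1 let $R':=R+\spa C$. Every test counted on the left is counted on the right. For such a test we have $R'\sse Y$, and so $Y\cap(K+\spa C)=(Y\cap K)+R'$. Its exponent on the left is therefore
\begin{displaymath}
  \dim(Y\cap K)-\dim(Y\cap K\cap R')\le\dim(Y\cap K)-\dim R.
\end{displaymath}

For Part 2 we may assume $v\notin K$. A test which does not agree with $\kappa$ agrees with neither extension. Consider a test which is counted for $\kappa$. If $Y\cap(K+\spa v)=Y\cap K$, then it contributes the same amount for both extensions. Otherwise the dimension grows by one and the test agrees with exactly one extension, for which its contribution doubles. So the average of the potential over the two extensions is $\Phi(K,\kappa,R)$.
\end{prf}

\subsection{Constructing the path}
\label{sec:path}

For every time $t$ at which $C_t$ has rank less than $w$, we shall choose a space $K_t$ with a valuation $\kappa_t$. It holds everything that is fixed by the checkpoints in $\st(t)$. Let $y_t$ be the pivot of $C_t$.

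The following objects are defined as soon as $C_0,\dots,C_t$ and the $K_\tau$ for $\tau<t$ are known. Let
\begin{displaymath}
  R_t:=\sum_{a\in\st(t)}\spa{C_a},\qquad P(\tau,t):=R_\tau\cap R_{\tau+1}\cap\dots\cap R_t\quad(0\le\tau\le t).
\end{displaymath}
Since $C_0=\bot$, we have $R_0=\set{0,1}$ and $\dim R_t\le hw+1$. The space $P(\tau,t)$ is the part of $R_t$ which has been retained since time $\tau$, and it grows with $\tau$.

\begin{defi}\label{def:weights}
  For admissible clauses $D,E$ and a space $K$, we say that $D$ \textbf{advances} $E$ over $K$ if
  \begin{displaymath}
    \dim\big(\spa E\cap(K+\spa D)\big)\ge\dim(\spa E\cap K)+s.
  \end{displaymath}
  Consider a block $[a,b)$ with $b\le t$. It \textbf{marks} $E$ if $C_b$ advances $E$ over $K_a$. It is \textbf{live} at time $t$ if $\dim P(b,t)-\dim P(a,t)\ge2s$. The \textbf{weight} of an admissible clause $E$ at time $t$ is defined recursively by
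  \begin{displaymath}
    \omega_t(E):=1+2\sum_{[a,b)}\omega_a(E),
  \end{displaymath}
  where the sum runs over the blocks which are live at time $t$ and mark $E$.
\end{defi}

The choices at time $t$ will satisfy four conditions.
\begin{description}
\item[(A)] $K_t=\spa U$ for a set $U$ of at most $\abs{\st(t)}\cdot u$ variables. It contains $\spa{C_t}$ and $y_t$, and $\kappa_t$ extends $\nu_{C_t}$. For $t>0$ also $K_{t^-}\sse K_t$, and $\kappa_t$ extends $\kappa_{t^-}$.
\item[(B)] $C_{t+1}$ is an admissible parent of $C_t$ with $\spa{C_{t+1}}\sse\spa{C_t}+\spa{y_t}$, and $\kappa_t$ extends $\nu_{C_{t+1}}$.
\item[(C)] For every admissible $D$, the clauses which $D$ advances over $K_t$ have total $\omega_t$-weight at most $S/w$.
\item[(D)] $\Phi(K_t,\kappa_t,R_t)\le2^s$.
\end{description}
Condition (A) implies $R_t\sse K_t$, and that $\kappa_t$ extends $\kappa_a$ for every $a\in\st(t)$.

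\begin{lem}\label{lem:total}
  If (A)--(D) hold at all times before $t$, then $\sum_E\omega_t(E)\le2S$, where $E$ runs over the admissible clauses.
\end{lem}
\begin{prf}
Blocks of equal length are disjoint, and $\dim P(\tau,t)$ is non-decreasing in $\tau$, with values between $1$ and $hw+1$. So at most $hw/(2s)$ blocks of any given length are live at time $t$. Altogether there are at most $h^2w/(2s)\le w/2$ live blocks. By (C) at time $a$, applied to $D=C_b$, the clauses marked by $[a,b)$ have total $\omega_a$-weight at most $S/w$. Thus
\begin{displaymath}
  \sum_E\omega_t(E)\le S+2\cdot\frac w2\cdot\frac Sw=2S.
\end{displaymath}
\end{prf}

\begin{lem}\label{lem:construct}
  Assume that (A)--(D) hold at all times before $t$, and that $C_t$ has rank less than $w$. Then $K_t$, $\kappa_t$ and $C_{t+1}$ can be chosen so that (A)--(D) hold at time $t$.
\end{lem}
\begin{prf}
\emph{The initial space.} For $t=0$ start with $K:=\set{0,1}$ and its only valuation $\kappa$. Then $\Phi(K,\kappa,R_0)$ is the number of tests, which is at most $2^s$.

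For $t>0$ start with $K:=K_{t^-}+\spa{C_t}$. By Lemma \ref{lem:block} and conditions (A), (B) at earlier times, $\kappa_{t-1}$ extends both $\kappa_{t^-}$ and $\nu_{C_t}$. Let $\kappa$ be its restriction to $K$. As $R_t=R_{t^-}+\spa{C_t}$, Part 1 of Lemma \ref{lem:pot} and (D) at time $t^-$ give $\Phi(K,\kappa,R_t)\le2^s$.

\emph{Enlarging the space.} First add $y_t$ to $K$. Then, as long as there is an admissible $D$ which advances clauses of total $\omega_t$-weight more than $S/w$ over $K$, replace $K$ by $K+\spa D$. Each replacement adds at most $w$ variables. It raises the quantity
\begin{displaymath}
  \sum_E\omega_t(E)\cdot\big(\dim(\spa E\cap K)-1\big)
\end{displaymath}
by more than $sS/w$. By Lemma \ref{lem:total} this quantity lies between $0$ and $2Sw$, so there are fewer than $2w^2/s$ replacements. Let $K_t$ be the final space. It satisfies (C). Counting those for $\spa{C_t}$, at most $w+1+2w^3/s=u$ variables were added at time $t$, as required for (A).

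\emph{The values.} Extend $\kappa$ to $K_t$ one variable at a time, using Part 2 of Lemma \ref{lem:pot}. The result $\kappa_t$ satisfies (A) and (D). Finally Lemma \ref{lem:step}, applied to the restriction of $\kappa_t$ to $\spa{C_t}+\spa{y_t}$, yields $C_{t+1}$ with (B).
\end{prf}

\subsection{The path can not end}
\label{sec:end}

By Lemma \ref{lem:construct} the path continues until, at some time $e<2^h$, it reaches an admissible clause $T:=C_e$ of rank $w$. Conditions (A)--(D) hold at all times before $e$. We show that the weight of $T$ contradicts Lemma \ref{lem:total}.

\begin{lem}\label{lem:overlap}
  Let $[a,b)$ be a block with $b\le e$, and let $Y:=R_a+\spa{C_b}$.
  \begin{enumerate}
  \item $R_a\sse R_t$ for all $t\in[a,b)$, and $R_b\sse Y$.
  \item $\dim(Y\cap K_a)\le\dim R_a+s$.
  \end{enumerate}
\end{lem}
\begin{prf}
Part 1 follows from Lemma \ref{lem:block}, using $R_b=R_{b^-}+\spa{C_b}$.

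For Part 2, note that $a\in\st(b-1)$. So $\kappa_{b-1}$ extends $\kappa_a$, and with it $\nu_{C_\tau}$ for all $\tau\in\st(a)$. By (B) it also extends $\nu_{C_b}$. Let $\rho$ be its restriction to $Y$. The stack $\st(a)$ has at most $h$ non-zero elements, so $(Y,\rho)$ is a test; we pad with $\bot$ if necessary. Since $R_a\sse Y$ and $\rho$ agrees with $\kappa_a$, this test is counted in $\Phi(K_a,\kappa_a,R_a)$. By (D) its exponent is at most $s$.
\end{prf}

For $0\le\tau\le e$ let
\begin{displaymath}
  Q_\tau:=\spa T\cap P(\tau,e).
\end{displaymath}
Then $\set{0,1}=Q_0\sse Q_1\sse\dots\sse Q_e=\spa T$. By Lemma \ref{lem:overlap} for the block $[\tau,\tau+1)$, together with (B), we have $R_{\tau+1}\sse R_\tau+\spa{y_\tau}$. Since $Q_{\tau+1}\sse R_{\tau+1}$ and $Q_\tau=Q_{\tau+1}\cap R_\tau$, the dimension of $Q_\tau$ grows by at most one in each step.

Call $\tau\in[0,e)$ a \textbf{jump} if $Q_\tau\ne Q_{\tau+1}$. There are exactly $w$ jumps. A block contained in $[0,e)$ is \textbf{heavy} if it contains at least $2s$ jumps, and \textbf{light} otherwise.

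\begin{lem}\label{lem:heavy}
  A heavy block $[a,b)$ is live at all times $t$ with $b\le t\le e$, and it marks $T$.
\end{lem}
\begin{prf}
We have $\dim Q_b-\dim Q_a\ge2s$. For $b\le t\le e$ we have $Q_b\sse P(b,t)$ and $Q_b\cap P(a,t)=Q_a$. So $Q_b/Q_a$ embeds into $P(b,t)/P(a,t)$, and the block is live at time $t$.

Let $Y:=R_a+\spa{C_b}$. By Part 1 of Lemma \ref{lem:overlap} we have $Q_b\sse Y$ and $Q_b\cap R_a=Q_a$. Hence $(Q_b\cap K_a)/Q_a$ embeds into $(Y\cap K_a)/R_a$, which has dimension at most $s$ by Part 2. It follows that
\begin{displaymath}
  \dim Q_b-\dim(Q_b\cap K_a)\ge2s-s=s.
\end{displaymath}
Since $Y\sse K_a+\spa{C_b}$, the space $\spa T\cap(K_a+\spa{C_b})$ contains $(\spa T\cap K_a)+Q_b$. The dimension of the latter is
\begin{displaymath}
  \dim(\spa T\cap K_a)+\dim Q_b-\dim(Q_b\cap K_a)\ge\dim(\spa T\cap K_a)+s.
\end{displaymath}
So $C_b$ advances $T$ over $K_a$.
\end{prf}

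\begin{lem}\label{lem:many}
  There are at least $h+2$ pairwise disjoint heavy blocks.
\end{lem}
\begin{prf}
Let $q$ be the number of inclusion-minimal heavy blocks. They are pairwise disjoint. Every heavy block contains one of them, and each of them lies in at most $h$ blocks. So there are at most $hq$ heavy blocks.

Blocks of length $1$ are light, and thus every jump lies in a maximal light block. Such a block is either one half of a heavy block, or one of the at most $h$ maximal blocks contained in $[0,e)$. So there are at most $2hq+h$ maximal light blocks, each with fewer than $2s$ jumps. We obtain
\begin{displaymath}
  2sh(2h+3)=w<2sh(2q+1),
\end{displaymath}
that is, $q\ge h+2$.
\end{prf}

\noindent\textbf{Proof of Theorem \ref{thm:main}:}\; Let $[a_1,b_1),\dots,[a_{h+2},b_{h+2})$ be disjoint heavy blocks, in increasing order, and let $a_{h+3}:=e$. By Lemma \ref{lem:heavy}, the block $[a_i,b_i)$ is live at time $a_{i+1}$ and marks $T$. So Definition \ref{def:weights} gives $\omega_{a_{i+1}}(T)\ge2\,\omega_{a_i}(T)$. Therefore $\omega_e(T)\ge2^{h+2}\ge4S$, contradicting Lemma \ref{lem:total}. Hence $1\in L_k(G)$, and $\gw(G)\le k=O(p+\log^{11}S)$. \hfill$\square$

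\subsection{Finding refutations}

For general clause-sets it is NP-hard to find a refutation which is at most polynomially longer than a shortest one \cite{AM20}. For XOR-constraints of bounded length, the simplest algorithm comes within a quasi-polynomial bound.

\begin{corol}\label{cor:auto}
  Let $G$ be an unsatisfiable XOR-system with $N$ variables and forms of length at most $p$, and let $S:=\res(X_0(G))$. Then a resolution refutation of $X_0(G)$ can be found in time $(N+2)^{O(p+\log^{11}S)}$.
\end{corol}
\begin{prf}
For $k=p,p+1,\dots$ derive all clauses which are derivable in width $k$, until $\bot$ appears. There are at most $(2N+1)^k$ clauses of length at most $k$, and Theorem \ref{thm:main} bounds the final $k$.
\end{prf}

\section{Affine representations}
\label{sec:affine}

From now on $G$ is a satisfiable XOR-system, and $V:=\var(G)$.

\subsection{Representations and their resolution complexity}

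A \textbf{representation} of $G$ is a clause-set $F$ with $V\sse\var(F)$, whose satisfying total assignments, projected to $V$, are exactly the solutions of $G$. The variables outside of $V$ are \emph{auxiliary}.

It is an \textbf{AC-representation} if the following holds for every partial assignment $\vp$ with $\var(\vp)\sse V$. If $\vp*F$ is unsatisfiable, then unit-clause propagation derives $\bot$. Otherwise it sets every remaining variable of $V$ whose value is forced.\footnote{As in \cite{GK14}, we do not ask for forced auxiliary variables to be found.}

\begin{defi}\label{def:affine}
  A representation $F$ of $G$ is \textbf{affine} if there is an affine form $f_y$ over $V$ for each auxiliary variable $y$, such that every solution of $G$, extended by the values $y:=f_y$, satisfies $F$. The \textbf{relative resolution complexity} of a representation $F$ is
  \begin{displaymath}
    \res^V(F):=\max\set{\res(\vp*F):\var(\vp)\sse V,\ \vp*F\text{ unsatisfiable}},
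  \end{displaymath}
  where the maximum of the empty set is $0$.
\end{defi}

\begin{examp}\label{exp:affine}
  The translations $X_0$ and $X_1$ give affine representations. So do the translations $X^*$ and $X_2$ of \cite{GK13}, which add derived equations and share common sub-sums. An affine representation stays affine when we add variables defined as XORs of existing variables, add implied clauses, or eliminate auxiliary variables by resolution. On the other hand, a representation which enforces $y\leftrightarrow v_1\wedge v_2$ is not affine, if all four value pairs for $v_1,v_2\in V$ occur in solutions.
\end{examp}

An affine representation may have long clauses, and it need not be a translation of any XOR-system. The next lemma removes both complications.

\begin{lem}\label{lem:normal}
  Let $F$ be an affine representation of $G$, with $\ell:=\ell(F)$ and $S:=\res^V(F)$. There are a set $U\supseteq V$ of at most $2\ell$ variables and an XOR-system $H$ over $U$, with forms of length at most $3$, such that:
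  \begin{enumerate}
  \item The solutions of $H$ project exactly onto the solutions of $G$. Moreover, every solution of $G$ extends to a solution of $H$ by fixed affine forms over $V$.
  \item For every $\vp$ with $\var(\vp)\sse V$ which contradicts $G$, we have
    \begin{displaymath}
      \gw(H\cup\vp)=O(\log^{11}(\ell+S)).
    \end{displaymath}
  \end{enumerate}
\end{lem}
\begin{prf}
Let $A$ be the set of solutions of $G$, extended by $y:=f_y$. This is a non-empty affine subspace, and all its points satisfy $F$. For $C\in F$, the falsifying assignment of $C$ lies outside of the projection of $A$ to $\var(C)$. So there is an affine form $g_C$ over $\var(C)$ which vanishes on $A$ and has value $1$ at that assignment.

The solutions of $\set{g_C:C\in F}$ over $\var(F)$ include $A$, and they all satisfy $F$. Let $H$ be the splitting of this system, and let $U$ consist of $\var(F)$ and the at most $\ell$ new variables. The new variables are partial sums of the $g_C$, and Part 1 follows.

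For Part 2, consider $C\in F$. The falsifying assignment of $C$ determines the partial sums of $g_C$ one after the other, and then it violates the last equation of the splitting. Resolving the clauses of $X_0(H)$ used in these steps, in reverse order, derives $C$ with at most $2\abs C$ clauses. At most $\abs C$ further steps, with the unit clauses of $X_0(\vp)$, remove the literals falsified by $\vp$. There are at most $\ell$ such unit clauses. So all of $\vp*F$ is derived from $X_0(H\cup\vp)$ with at most $4\ell$ clauses, and
\begin{displaymath}
  \res(X_0(H\cup\vp))\le4\ell+\res(\vp*F)\le4\ell+S.
\end{displaymath}
Now apply Theorem \ref{thm:main} with $p=3$.
\end{prf}

\subsection{From resolution to arc-consistency}

An AC-representation $F$ has $\res^V(F)\le2\ell(F)+1$, since unit-clause propagation removes each literal occurrence at most once. For affine representations there is a converse, up to a quasi-polynomial.

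\begin{thm}\label{thm:sim}
  Let $F$ be an affine representation of $G$, with $\ell:=\ell(F)$ and $S:=\res^V(F)$. Then $G$ has an affine AC-representation of size $2^{O(\log^{12}(\ell+S))}$.
\end{thm}
\begin{prf}
Take $U$ and $H$ from Lemma \ref{lem:normal}, and let $k\ge3$ with $k=O(\log^{11}(\ell+S))$ bound all Gaussian widths in Part 2 there. We may assume $\abs U\ge2$, since otherwise $F$ itself is an AC-representation.

Introduce a variable $z_I$ for every non-empty $I\sse U$ with $\abs I\le k+1$, where $z_{\set v}$ is $v$ itself. Write $\sigma_I$ for the sum of the variables in $I$. Let $H^+$ consist of
\begin{itemize}
\item the forms $z_I\oplus z_J\oplus z_{I\triangle J}$, whenever all three variables exist;
\item the forms $z_I\oplus\ve$, for $\sigma_I\oplus\ve\in H$ with $I\ne\emptyset$.
\end{itemize}
The solutions of $H^+$ are the solutions of $H$, extended by $z_I:=\sigma_I$. So $F^+:=X_0(H^+)$ is an affine representation of $G$. Its size is $(2\ell+1)^{O(k)}=2^{O(\log^{12}(\ell+S))}$.

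Consider $\vp$ with $\var(\vp)\sse V$, and let $L:=L_{k+1}(H\cup\vp)$. Assume that unit-clause propagation on $\vp*F^+$ does not derive $\bot$. By induction on the generation of $L$, we have $1\notin L$, and for every $\sigma_I\oplus\ve\in L$ with $I\ne\emptyset$ the variable $z_I$ has value $\ve$ after applying $\vp$ and propagating. Indeed, two forms with the same $I$ must have the same constant, and for $I\ne J$ the clauses for $z_I\oplus z_J\oplus z_{I\triangle J}$ propagate the third value. By the choice of $k$, it follows that $\vp$ does not contradict $G$.

Now assume that $\vp$ forces $v=\ve$ for some $v\in V\setminus\var(\vp)$, and let $g:=v\oplus\ve\oplus1$. Then $1\in L_k(H\cup\vp\cup\set g)$. Every $f\in L_k(H\cup\vp\cup\set g)$ satisfies $f\in L$ or $f\oplus g\in L$. This follows by induction, since adding $g$ changes the length by at most one. As $1\notin L$, we get $v\oplus\ve=1\oplus g\in L$. So unit-clause propagation sets $v=\ve$.
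\end{prf}

\begin{examp}\label{exp:odd}
  Take one variable for each edge of the complete bipartite graph $K_{n,n}$, and let $G$ say that the XOR of the edges at each vertex is $1$. Setting the edges outside of a subgraph to $0$ leaves $G$ satisfiable if and only if that subgraph has a spanning subgraph with all degrees odd. This property needs monotone circuits of size $2^{n^{\Omega(1)}}$, by Theorem 2 of \cite{CGRSS25}. By Theorem 6.1 of \cite{GK13}, an AC-representation of $G$ yields such a circuit, of size polynomial in the size of the representation. So by Theorem \ref{thm:sim}, every affine representation $F$ of $G$ has $\ell(F)+\res^V(F)\ge2^{n^{\Omega(1)}}$.
\end{examp}

\section{No good affine representations for resolution}
\label{sec:lower}

We now give a lower bound which does not use monotone circuits. Consider a homogeneous system $G$, given as $M\cdot x=0$ for a matrix $M\ne0$ over $\ZZ_2$, and let $\mathcal C$ be the row space of $M$. The solution space is $\mathcal C^\perp$. We say that $G$ has \textbf{two-sided distance} at least $d$ if all non-zero vectors of $\mathcal C$ and of $\mathcal C^\perp$ have at least $d$ non-zero entries.

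\begin{lem}\label{lem:widthlb}
  Let $G$ have two-sided distance at least $d\ge3$. Let $H$ be an XOR-system over $N$ variables, whose solutions project exactly onto those of $G$. Then there is $\vp$ with $\var(\vp)\sse V$, contradicting $G$, such that
  \begin{displaymath}
    \gw(H\cup\vp)\ge\frac{d/4-1}{\log_2(N+1)}.
  \end{displaymath}
\end{lem}
\begin{prf}
For each non-zero $c\in\mathcal C$ let $Z_c\sse V$ be its support, and choose an assignment $\vp_c$ to $Z_c$ with an odd number of ones. It contradicts $G$. Let $k$ be the largest of the numbers $\gw(H\cup\vp_c)$.

Fix $c$, and a derivation of $1$ in $L_k(H\cup\vp_c)$. To each form $f$ of the derivation we attach a set $\Delta\sse Z_c$ such that
\begin{equation}\label{eq:delta}
  f=\bigoplus_{v\in\Delta}(v\oplus\vp_c(v))\quad\text{on all solutions of }H.
\end{equation}
We take $\emptyset$ for $0$ and for the forms of $H$, and $\set v$ for $v\oplus\vp_c(v)$. For a sum of two forms we take the symmetric difference of their sets.

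For $f=1$ the set $\Delta$ is not empty, and the sum of its variables is constant on $\mathcal C^\perp$. So $\Delta$ is the support of a non-zero vector of $\mathcal C$, and $\abs\Delta\ge d$. Let $q:=\lceil d/4\rceil$. Let $f_c$ be the first form of the derivation whose set $\Delta_c$ has at least $q$ elements. Then
\begin{displaymath}
  q\le\abs{\Delta_c}\le\max(1,2(q-1))<d/2.
\end{displaymath}

Assume that $f_c$ and $f_{c'}$ have the same variables. By \eqref{eq:delta}, the sum of the variables in $\Delta_c\triangle\Delta_{c'}$ is constant on $\mathcal C^\perp$. So this set is the support of a vector of $\mathcal C$. It has fewer than $d$ elements, whence $\Delta_c=\Delta_{c'}$. Thus there are at most $(N+1)^k$ different sets $\Delta_c$.

Each such set $\Delta$ has fewer than $d$ elements, so it contains the support of no non-zero vector of $\mathcal C^\perp$. Hence the projection of $\mathcal C$ to $\Delta$ is onto, and $\Delta\sse Z_c$ holds for a fraction $2^{-\abs\Delta}\le2^{-q}$ of all $c\in\mathcal C$. But every non-zero $c$ satisfies $\Delta_c\sse Z_c$, and at least half of the vectors of $\mathcal C$ are non-zero. Therefore $(N+1)^k\cdot2^{-q}\ge1/2$, which gives the claim.
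\end{prf}

\begin{thm}\label{thm:lower}
  Let $G$ be a homogeneous system of two-sided distance at least $d\ge3$. Then every affine representation $F$ of $G$ satisfies
  \begin{displaymath}
    \ell(F)+\res^V(F)\ge2^{\Omega(d^{1/12})}.
  \end{displaymath}
\end{thm}
\begin{prf}
Let $\ell:=\ell(F)$ and $S:=\res^V(F)$. Apply Lemma \ref{lem:widthlb} to the system $H$ of Lemma \ref{lem:normal}, which has $N\le2\ell$ variables. This gives
\begin{displaymath}
  d/4-1\le\log_2(2\ell+1)\cdot O(\log^{11}(\ell+S))=O(\log^{12}(\ell+S)).
\end{displaymath}
\end{prf}

\begin{corol}\label{cor:lower}
  \begin{enumerate}
  \item Let $M$ be a uniformly random $\lfloor n/2\rfloor\times n$ matrix over $\ZZ_2$. With probability $1-o(1)$, every affine representation $F$ of $M\cdot x=0$ has $\ell(F)+\res^V(F)\ge2^{\Omega(n^{1/12})}$.
  \item Let $n=2^{2r+1}$ with $r\ge1$. Let the rows of $M$ be the value tables of the multilinear monomials of degree at most $r$ in $2r+1$ boolean variables. Then every affine representation $F$ of $M\cdot x=0$ has $\ell(F)+\res^V(F)\ge2^{\Omega(n^{1/24})}$.
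  \end{enumerate}
\end{corol}
\begin{prf}
For Part 1, a fixed non-zero vector lies in $\mathcal C^\perp$ with probability $2^{-\lfloor n/2\rfloor}$, and in $\mathcal C$ with probability at most $2^{\lfloor n/2\rfloor-n}$. There are at most $2^{0.47n}$ vectors of weight less than $n/10$. So with probability $1-o(1)$ we have $M\ne0$ and two-sided distance at least $n/10$.

In Part 2, $\mathcal C$ is the Reed--Muller code of order $r$ and length $2^{2r+1}$. It equals its dual and has minimum distance $2^{r+1}=\sqrt{2n}$ (Chapter 13 of \cite{MS77}). In both cases apply Theorem \ref{thm:lower}.
\end{prf}

The long equations are not the cause of this hardness. Every affine representation of the splitting of $G$ is also an affine representation of $G$. So the bounds carry over to systems with $O(n^2)$ equations of length at most $3$.

\section{Conclusion and open problems}
\label{sec:open}

We showed that a short resolution refutation of the direct translation of short XOR-constraints can be made narrow, however many variables there are. For affine representations this means that general resolution gains at most a quasi-polynomial over unit-clause propagation. There are systems for which every polysize affine representation has an instantiation of original variables that needs exponentially many resolution steps. A solver whose reasoning is polynomially simulated by resolution needs exponential time on that instantiation, whatever its heuristics.

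\subsection{The exponent}

The exponent $11$ arises from several union bounds, and we have no example which needs an exponent larger than $1$.

\begin{conj}\label{con:linear}
  For every unsatisfiable XOR-system $G$ with forms of length at most $p$ we have $\gw(G)=O(p+\log\res(X_0(G)))$.
\end{conj}

With Lemma \ref{lem:widthlb}, this would raise the bound for random systems to $2^{\Omega(\sqrt n)}$.

\subsection{Representations which are not affine}

The lower bound of \cite{GK13} for unit-clause propagation holds for all representations, while ours for resolution needs affine ones. We use this assumption in Lemma \ref{lem:normal}, to pass to an XOR-system. There a variable which is not yet determined can take both values, and each independent literal halves the chance that a clause is falsified. A non-affine variable can be almost always true. A long clause of such variables may then be falsified with large probability, and our potential does not keep the walk away from it.

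We do not know whether some non-affine polysize representation makes all inconsistent instantiations easy for resolution. A natural next case is that of auxiliary variables which are arbitrary functions of a bounded number of XORs.

\end{document}
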